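# Limits of linear reconstruction in Sigma-Delta (ΣΔ) quantization of finite frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We study the smallest mean squared error (MSE) that first order ΣΔ quantization can reach when the normalized frame for $\mathbb R^d$, its ordering, and the linear reconstruction rule are all chosen freely. The dimension $d\ge2$ and the midrise alphabet are fixed, the initial state is zero, and the signal is uniformly distributed on the ball of admissible inputs. For frames of size $N$, the white noise model predicts that no dual frame improves on the order $N^{-3}$. We construct normalized tight frames, with bounded noncanonical duals, whose MSE is $O(N^{-13/4}\log^{5/2}N)$. In the other direction, we prove that for every $\epsilon>0$ and all large $N$, every normalized frame and every linear reconstruction with polynomially bounded vectors have MSE at least $N^{-7/2-\epsilon}$. Nonlinear reconstruction reaches $O(N^{-4}\log^2N)$ for suitable frames, so such linear rules lose a power of $N$. For the same rules and frames of bounded variation, the lower bound rises to $N^{-3-\epsilon}$.

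***Index Terms*—** Sigma-Delta quantization, finite frames, dual frames, lower bounds.

## I. Introduction

A redundant frame $F=\{e_n\}_{n=1}^N$ describes a signal $x\in\mathbb R^d$ by the coefficients $\langle x,e_n\rangle$. A quantizer replaces them by symbols $q_n$ from a finite alphabet, and a decoder then produces an approximation $\widetilde x$. The simplest decoders are *linear*:

$$\widetilde x=\sum_{n=1}^N q_nf_n, \tag{1}$$

where the vectors $f_n\in\mathbb R^d$ do not depend on $x$.

Benedetto, Powell, and Yılmaz [1] analyzed the first order ΣΔ quantizer in this setting, with $\{f_n\}$ the canonical dual frame. They bounded the error in terms of the *frame variation*

$$\sigma(F)=\sum_{n=1}^{N-1}\|e_n-e_{n+1}\|,$$

and obtained an MSE of order at most $N^{-2}$ for normalized tight frames of bounded variation. We ask how far this estimate can be improved if the quantizer is left unchanged and the decoder remains linear.

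### A. Dual frames and white noise

The role of the frame and its ordering was studied further in [2], [3], and noncanonical duals were introduced into the problem in [4], [5]. The survey [6] describes these developments, as well as the faster rates available with other quantizers. For the first order scheme, two lines of work point to $N^{-3}$ as the natural order of the MSE.

- If the state variables are modeled as white noise, then the Sobolev dual minimizes the MSE [5]. In this model no normalized frame and no dual can improve on the order $N^{-3}$, see Example II.2. Estimates of white noise type can be justified by adding random dither [7].
- For a constant scalar input, without dither, a linear filter gives MSE of order $N^{-3}$, and no decoder does better [8], [9], [10].

### B. Nonlinear reconstruction

By counting quantization cells, Thao and Vetterli [11] obtained a lower bound of order $N^{-4}$ for first order ΣΔ quantization of periodic bandlimited signals. Their argument applies to every normalized frame and every decoder, and so it does not distinguish linear from nonlinear reconstruction.

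To our knowledge, in the setting of this paper no power improvement was known either of the upper bound $N^{-3}$ or, for linear decoders and arbitrary frames, of the lower bound $N^{-4}$. We improve both.

### C. Outline and main results

Throughout, $d\ge2$, the midrise alphabet is fixed and may have just two elements, the initial state is zero, and the MSE is taken over the ball of admissible inputs. Section II gives the definitions and describes the quantizer through the partial sums of the frame.

In Section III we construct, for every large $N$, a normalized tight frame and a dual frame with $\max\|f_n\|=O(1)$ for which

$$\mathrm{MSE}\le C\,N^{-13/4}(\log N)^{5/2}.$$

Section IV contains the lower bounds. Let $A,\epsilon>0$, and let $N$ be large. We show that every normalized frame and every decoder (1) with $\max\|f_n\|\le N^A$ satisfy

$$\mathrm{MSE}\ge N^{-7/2-\epsilon}\qquad\text{and}\qquad \mathrm{MSE}\ge\frac{N^{-3-\epsilon}}{\sigma(F)+1}.$$

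The first inequality is our main theorem. The second shows that small frame variation, which is favorable in [1], prevents any power improvement on the white noise order.

Section V shows that nonlinear decoders come within a factor $\log^2N$ of the cell counting bound, for suitable frames.

Several ingredients are classical. The closed form of the state variable goes back to Gray [8], and the connection with Farey fractions appears in [9], [10]. Möbius inversion of dilated floor functions is familiar from the Nyman–Beurling problem [12]. Lemma IV.4 uses the spacing of reduced fractions, as in the large sieve [13]. Appendix I collects three standard inequalities.

## II. Background

### A. The ΣΔ scheme

A frame is *normalized* if $\|e_n\|=1$ for all $n$. We regard a frame as an ordered sequence, so a statement about all frames covers all quantization orders. The sequence $\{f_n\}$ is a *dual frame* of $F$ if $x=\sum\langle x,e_n\rangle f_n$ for all $x$.

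We use the $2K$-level midrise alphabet with step size $1$. For step size $\delta$, every MSE below is multiplied by $\delta^2$. Put $r=K-1/2$, let $B(\rho)$ be the closed ball of radius $\rho$ about the origin, and define

$$Q(t)=\lfloor t\rfloor+\tfrac12,\qquad \beta(t)=t-Q(t)\sim-\sum_{k\ge1}\frac{\sin 2\pi kt}{\pi k}. \tag{2}$$

For $x\in B(r)$, the *first order ΣΔ scheme* is

$$u_0=0,\qquad q_n=Q(u_{n-1}+\langle x,e_n\rangle),\qquad u_n=u_{n-1}+\langle x,e_n\rangle-q_n. \tag{3}$$

We have $u_n\in[-1/2,1/2)$. The argument of $Q$ therefore lies in $[-K,K)$, where $Q$ agrees with the $2K$-level quantizer of [1]. For any decoder we set

$$\mathrm{MSE}=\frac1{|B(r)|}\int_{B(r)}\|x-\widetilde x\|^2\,dx .$$

The notation $X\lesssim Y$ means $X\le CY$, where $C$ may depend on $d$ and $K$. The standard basis of $\mathbb R^d$ is $b_1,\dots,b_d$.

### B. The frame walk

The *walk* of $F$ is the sequence $S_0=0$, $S_n=e_1+\dots+e_n$. Let $T_n=q_1+\dots+q_n$.

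**Lemma II.1.** *Let $x\in B(r)$ and $t=\langle x,S_n\rangle$. Then $u_n=\beta(t+(n+1)/2)$, and*

$$T_n=\begin{cases}Q(t),&n\text{ odd},\\ \lfloor t+\frac12\rfloor=Q(2t)-Q(t),&n\text{ even}.\end{cases}$$

*Proof:* By (3), $t-T_n=u_n\in[-1/2,1/2)$. Also $T_n\in\mathbb Z+n/2$. These two conditions determine $T_n$. ∎

Put $w_n=f_n-f_{n+1}$, with $f_{N+1}=0$. Summation by parts turns (1) into

$$\widetilde x=\sum_{n=1}^NT_nw_n. \tag{4}$$

Similarly, $\{f_n\}$ is a dual frame if and only if $\sum\langle x,S_n\rangle w_n=x$ for all $x$. In that case $x-\widetilde x=\sum u_nw_n$.

**Example II.2 (The white noise prediction).** Suppose that the $u_n$ were uncorrelated, with mean $0$ and variance $1/12$. A dual frame satisfies $\sum\langle S_n,w_n\rangle=d$, and $\|S_n\|\le N$. Its MSE would therefore be

$$\frac1{12}\sum\|w_n\|^2\ge\frac{d^2}{12\sum\|S_n\|^2}\ge\frac{d^2}{12N^3}.$$

The next lemma reduces the design of a frame to the choice of points on a short path.

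**Lemma II.3.** *Let $s_1,\dots,s_M,v_1,\dots,v_M\in\mathbb R^d$, let $s_0=0$, and put $\ell=M+\sum\|s_j-s_{j-1}\|$. For every $N\ge C_d\ell$ there is a normalized tight frame of size $N$ whose walk visits each $s_j$ at an odd time. It has a dual frame such that*

$$\widetilde x=\sum_{j=1}^MQ(\langle x,s_j\rangle)v_j\quad\text{on }B(r),\qquad \max\|f_n\|\lesssim1+\sum_j(1+\|s_j\|)\|v_j\|.$$

*Proof:* Since $d\ge2$, for each $k\ge2$ every vector of norm at most $k$ is a sum of exactly $k$ unit vectors. Hence a walk with $M'=O(\ell)$ unit steps can visit the $d$ points $b_k/(4r)$ at even times and then the points $s_j$ at odd times.

For each step, append $d-1$ vectors which complete it to an orthonormal basis. Then append a harmonic frame with $N-dM'>d$ elements, see [1, Example IV.2]. The result is a union of normalized tight frames, and so it is tight.

Take $w_n=v_j$ at the visit to $s_j$, and

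$$w_n=4r\Big(b_k-\sum_j\langle b_k,s_j\rangle v_j\Big)$$

at the visit to $b_k/(4r)$. Take $w_n=0$ at all other times. Then $\sum\langle x,S_n\rangle w_n=x$. By Lemma II.1, $T_n=0$ on $B(r)$ at the visits to $b_k/(4r)$. Both conclusions now follow from (4) and $f_n=\sum_{k\ge n}w_k$. ∎

## III. Frames which beat the white noise prediction

We must approximate a linear function by a combination of the staircases $Q(\langle x,s\rangle)$. We start with a one-dimensional approximation whose error is concentrated on a small set. Away from the origin, that error can be repaired by staircases of low frequency. We then reduce the remaining error by averaging over nearby directions.

### A. Approximation on a line

For an integer $n\ge2$, let $c_j=(n-|j-2n|)/(2n^3)$ for $n<j<3n$. Then $\sum c_j=1/(2n)$ and $\sum jc_j=1$. Define

$$g(y)=\sum_jc_j\beta(jy)=y-\sum_jc_jQ(jy). \tag{5}$$

This function is $1$-periodic, right continuous, and odd almost everywhere. It has slope $1$ between its jumps, and all jumps are downward.

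**Lemma III.1.** *We have $\|g\|_\infty\le1/(4n)$ and $\|g\|_{L^1(0,1)}\lesssim n^{-2}\log n$.*

*Proof:* The first bound is immediate. The Fejér kernel identity

$$\Big|\sum_jc_je^{2\pi ij\theta}\Big|=\frac1{2n^3}\Big(\frac{\sin\pi n\theta}{\sin\pi\theta}\Big)^2$$

shows that the $k$th term of (2) contributes $O(k^{-1}n^{-2})$ to $\|g\|_1$. We use this for $k\le n^2$. The remainder of (2) has $L^2$ norm $O(1/n)$, and so contributes $O(n^{-1}\sum c_j)=O(n^{-2})$. ∎

**Lemma III.2.** *Let $a\in\mathbb R$ and $0<\varepsilon\le1/n$. There is a partition of $[a,a+1)$ into $O((n\varepsilon)^{-2}\log n)$ intervals with the following property. If $z$ equals the mean of $g$ on each interval, then*

$$\int_a^{a+1}(g-z)^2\lesssim\frac{\varepsilon\log n}{n^2},\qquad \Big|\int_a^y(g-z)\Big|\le2\varepsilon^2\quad(a\le y\le a+1).$$

*Proof:* Write $J=\|g\|_1$ and $t_0=a$. Let $t_{i+1}$ be the first $t>t_i$ at which

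$$|g(t)-g(t_i)|\ge\varepsilon,\qquad\text{or}\qquad\int_{t_i}^t|g|=\varepsilon^2,\qquad\text{or}\qquad t=a+1.$$

Suppose that $t_M<a+1$, and put $D_i=g(t_{i+1})-g(t_i)$ for $0\le i<M$.

If $D_i>0$, then $g(t_{i+1})\ge D_i/2$ or $g(t_i)\le-D_i/2$. Since $g$ increases at rate at most $1$, either alternative gives $\int_{t_i}^{t_{i+1}}|g|\ge D_i^2/8$. By Cauchy–Schwarz, the positive $D_i$ have sum at most $\sqrt{8MJ}$.

The second stopping rule applies at most $J/\varepsilon^2$ times, and $|\sum D_i|\le1/(2n)$. Therefore

$$(M-J/\varepsilon^2)\,\varepsilon\le\sum|D_i|\le2\sqrt{8MJ}+\frac1{2n}.$$

It follows that $M\lesssim J/\varepsilon^2+1/(n\varepsilon)$. Thus the procedure ends, with the stated number of intervals.

We have $|g-z|\le2\varepsilon$ and $\int|g-z|\le2J$, which gives the first estimate. On each interval, $g-z$ has integral zero and $L^1$ norm at most $2\varepsilon^2$. This gives the second. ∎

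**Proposition III.3.** *Let $m\ge3$ be an integer, $n=\lceil m^3\log^2m\rceil$, and $R=nm$. There are a set $U'\subset(0,m]$ with $O(n)$ elements, real numbers $\alpha_s$ indexed by $U=U'\cup\{mj:n<j<3n\}$, and a Lipschitz function $P$, such that $\sum(1+s)|\alpha_s|\lesssim1$,*

$$P'(t)=t-\sum_{s\in U}\alpha_sQ(st)\quad\text{for almost every }|t|\le2r, \tag{6}$$

*and*

$$\int_{-2r}^{2r}\big(P'^2+R^2P^2\big)\lesssim\frac{\log^2m}{R^3}. \tag{7}$$

*Proof:* Put $L=\log m$, $\varepsilon=1/(nm)$, and $Y=2rm$. Let $G$ be the periodic primitive of $g$ with mean zero. It is even. All frequencies of $g$ exceed $n$ in modulus, so Lemma III.1 gives

$$n^2\|G\|_{L^2(0,1)}^2\le\|g\|_{L^2(0,1)}^2\lesssim L/n^3.$$

Choose $a\in[1,2)$ with $G(a)=0$, and take $z$ from Lemma III.2. Extend $z$ periodically to $[a,\infty)$, by zero to $[0,a)$, and then to an odd function. The even function $H(y)=G(y)-\int_0^yz$ equals $G$ on $[-a,a]$, and $|H|\le2\varepsilon^2$ elsewhere. Hence

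$$\int_{-Y}^Y(H'^2+n^2H^2)\lesssim\frac L{n^3}+m\Big(\frac{\varepsilon L}{n^2}+n^2\varepsilon^4\Big)\lesssim\frac{L^2}{n^3}.$$

Thus $P(t)=m^{-2}H(mt)$ satisfies (7), and $P'(t)=m^{-1}(g-z)(mt)$.

It remains to express $z$ through staircases. The Möbius function satisfies $\sum_k\mu(k)\lfloor v/k\rfloor=\mathbf 1_{\{v\ge1\}}$ for $v\ge0$. Consequently, for $1\le\tau\le Y$ and almost every $|y|\le Y$,

$$\operatorname{sgn}(y)\mathbf 1_{\{|y|\ge\tau\}}=\sum_{k\le Y/\tau}\mu(k)\Big[Q\Big(\frac y{k\tau}\Big)-Q\Big(\frac y{2Y}\Big)\Big]. \tag{8}$$

Apply (8) at each jump $\tau\in[1,Y]$ of $z$. There are $O(m^2L)$ jumps in each unit interval, so the total number of terms is

$$\lesssim m^2L\sum_{1\le i\le Y}\frac Yi\lesssim m^3L^2\le n.$$

After the substitution $y=mt$ and division by $m$, each term has frequency in $(0,m]$ and coefficient $O(1/(nm))$. Together with (5), this proves (6) and the bound on the $\alpha_s$. ∎

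### B. Averaging over directions

**Lemma III.4.** *With the notation of Proposition III.3, let $b,b'$ be orthonormal, and let $\omega_i=\cos(i/R)\,b+\sin(i/R)\,b'$ for integers $|i|\le m$. Then*

$$\int_{B(r)}\Big|\frac1{2m+1}\sum_{|i|\le m}P'(\langle x,\omega_i\rangle)\Big|^2dx\lesssim\frac{\log^2m}{mR^3}.$$

*Proof:* Fix a smooth $\chi\ge0$ which equals $1$ on $B(r)$ and is supported in $B(2r)$. Set

$$I_{ij}=\int\chi(x)P'(\langle x,\omega_i\rangle)P'(\langle x,\omega_j\rangle)\,dx.$$

Then $I_{ii}\lesssim\int_{-2r}^{2r}P'^2$. For $i\ne j$, let $v,v'$ be the basis dual to $\omega_i,\omega_j$ in their span. Both vectors have norm $O(R/|i-j|)$, and

$$P'(\langle x,\omega_i\rangle)P'(\langle x,\omega_j\rangle)=\partial_v\partial_{v'}\big[P(\langle x,\omega_i\rangle)P(\langle x,\omega_j\rangle)\big].$$

Two integrations by parts and Cauchy–Schwarz give

$$|I_{ij}|\lesssim\frac{R^2}{|i-j|^{2}}\int_{-2r}^{2r}P^2.$$

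Now sum over $i,j$ and apply (7). ∎

**Theorem III.5.** *Let $d\ge2$ and $K\ge1$. For every sufficiently large $N$ there are a normalized tight frame for $\mathbb R^d$ of size $N$ and a dual frame with $\max\|f_n\|\lesssim1$, for which the scheme (3) and the decoder (1) give*

$$\mathrm{MSE}\lesssim N^{-13/4}(\log N)^{5/2}.$$

*Proof:* For each $k\le d$, apply Lemma III.4 with $b=b_k$ and with $b'$ another basis vector. Call the resulting directions $\omega_{k,i}$. By symmetry, their mean over $i$ is $\kappa b_k$, where $1/2\le\kappa\le1$. Consider

$$\widetilde x=\frac1{\kappa(2m+1)}\sum_{k=1}^d\sum_{|i|\le m}\sum_{s\in U}\alpha_sQ(\langle x,s\omega_{k,i}\rangle)\,b_k. \tag{9}$$

By (6), the $k$th coordinate of $x-\widetilde x$ is almost everywhere $\kappa^{-1}$ times the average in Lemma III.4. Hence (9) has MSE $O(m^{-1}R^{-3}\log^2m)$.

There are $O(nm)=O(R)$ points $s\omega_{k,i}$. We claim that they lie on a path from the origin of length $O(R)$. Fix $k$. The points with $s\in U'$ lie on $2m+1$ segments of length $m$ issuing from the origin. The other points lie on fewer than $2n$ concentric arcs. Each arc has length at most $6m$, consecutive arcs are at distance $m$, and all radii are at most $3R$. This proves the claim.

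By Lemma II.3, formula (9) is realized by a normalized tight frame and a bounded dual whenever $N\ge CR$. Take the largest $m$ for which this inequality holds. Then $R$ is comparable to $N$, and $m$ is comparable to $N^{1/4}(\log N)^{-1/2}$. The estimate follows. ∎

## IV. Lower bounds for linear reconstruction

In this section $F$ is any normalized frame, and the vectors in (1) satisfy $\|f_n\|\le N^A$. Neither tightness nor duality is assumed.

We fix $0<\eta<1/100$, allow constants to depend also on $A$ and $\eta$, and take $N$ large. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly in the frame and the decoder.

### A. A test function at the origin

By (4) and Lemma II.1, the first coordinate of $x-\widetilde x$ equals a constant plus

$$E(x)=x_1-\sum_{j=1}^Ma_jQ(\langle x,s_j\rangle),\qquad M\le2N,\quad|a_j|\le2N^A. \tag{10}$$

Here each $n$ with $S_n\neq0$ contributes $S_n$, and possibly $2S_n$, to the list of $s_j$.

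If $\|s_j\|<1$, we replace $s_j$ by $s_j/\|s_j\|$. This does not change $E$ on $B(1/2)$, so we may assume that $1\le\|s_j\|\le2N$. We use (10) to define $E$ on all of $\mathbb R^d$. Note that $|E(x)|\lesssim N^{A+2}(1+\|x\|)$, and that $E$ is a linear function plus $\sum a_j\beta(\langle x,s_j\rangle)$.

Since $E$ is odd almost everywhere, it is orthogonal to constants on $B(1/2)$. Thus $\mathrm{MSE}\gtrsim\|E\|^2_{L^2(B(1/2))}$. All our lower bounds are much larger than $N^{-10}$, so it suffices to prove them for

$$\mathcal E=\|E\|_{L^2(B(1/2))}+N^{-10}.$$

We use the Fourier transform $\widehat\Phi(\xi)=\int\Phi(x)e^{-2\pi i\langle x,\xi\rangle}dx$.

**Lemma IV.1.** *There is a real Schwartz function $\Phi(x)=x_1\phi(\|x\|)$, depending only on $d$, with $\widehat\Phi$ supported in $B(1)$, such that*

$$\widehat\Phi(\xi)=-2\pi i\xi_1\ \text{ on }B(1/2),\qquad\int_0^\infty\phi(t)t^d\,dt=0.$$

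*Put $\Phi_\lambda(x)=\lambda^{d+1}\Phi(\lambda x)$, and let $\Lambda$ be the power of $2$ in $[N^{1+\eta},2N^{1+\eta})$. Then $\int E\,\Phi_\Lambda-1$ is negligible.*

*Proof:* Choose a radial function $\phi(\|x\|)$ whose Fourier transform is real, smooth, supported in $B(1)$, and equal to $-2\pi^2\|\xi\|^2$ on $B(1/2)$. This gives the first condition.

The second condition says that $\int\phi(\|x\|)\|x\|\,dx=0$. Away from the origin, the Fourier transform of $\|x\|$ is a nonzero multiple of $\|\xi\|^{-d-1}$. We can therefore meet this condition by adding, on the Fourier side, a multiple of a nonnegative radial bump supported in $1/2<\|\xi\|<1$.

The first condition gives $\int x_1\Phi_\lambda=1$. The second shows that $\Phi_\lambda$ annihilates bounded functions which are constant on rays from the origin. For almost every $\|x\|<1/(2N)$,

$$E(x)=x_1-\tfrac12\sum_j a_j\operatorname{sgn}\langle x,s_j\rangle.$$

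The right side has integral $1$ against $\Phi_\Lambda$. For both sides, the integral over $\|x\|\ge1/(2N)$ is negligible, because $\Lambda/N\ge N^\eta$. ∎

We shall repeatedly use the following *localization principle*. Let $\psi$ be a smooth multiplier with bounded derivatives. Suppose that, for a fixed $C$ and all multi-indices with $|\alpha|>d$,

$$\int|\partial^\alpha\psi|\lesssim_\alpha N^{C-\eta|\alpha|}. \tag{11}$$

Integration by parts shows that, away from the origin, its kernel is $O_k(N^{C-\eta k}\|x\|^{-k})$ for every $k>d$. Hence, on $B(1/4)$, the difference

$$\psi(D)E-\psi(D)\big(E\mathbf 1_{B(1/2)}\big)$$

is negligible, where $\psi(D)$ denotes the multiplier operator. In particular, this applies to $\widehat\Phi_\lambda(\xi)=\lambda\widehat\Phi(\xi/\lambda)$ for $N^\eta\le\lambda\le\Lambda$.

### B. Frames with small variation

**Theorem IV.2.** *Let $d\ge2$, $K\ge1$, and $A,\epsilon>0$. For all sufficiently large $N$, every normalized frame $F$ of size $N$ and every decoder (1) with $\max\|f_n\|\le N^A$ satisfy, for the scheme (3),*

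$$\mathrm{MSE}\ge\frac{N^{-3-\epsilon}}{\sigma(F)+1}.$$

*Proof:* Let $t\ge1$, and let $V$ be the nearest point projection onto $B(t+1)$. Each number $\langle e_n,V(S_n)-V(S_{n-1})\rangle$ is nonnegative, and it equals $1$ if $\|S_n\|\le t$. Summation by parts gives

$$\#\{n:\|S_n\|\le t\}\le\sum_{n<N}\langle e_n-e_{n+1},V(S_n)\rangle+\langle e_N,V(S_N)\rangle\le(\sigma(F)+1)(t+1).$$

Summing over dyadic $t$, we obtain $\sum_j\|s_j\|^{-1}\lesssim(\sigma(F)+1)\log N$.

The function $h=E*\Phi_\Lambda$ is an exponential sum. Its frequencies are among $0$ and the integer multiples of the $s_j$ in $B(\Lambda)$. Their number is therefore $O(\Lambda(\sigma(F)+1)\log N)$.

Lemma IV.1 gives $|h(0)|\ge1/2$. Localization and Plancherel's theorem give $\|h\|_{L^2(B(1/4))}\lesssim\Lambda\mathcal E$. By the Nikolskii inequality of Appendix I,

$$1\lesssim\Lambda^3(\sigma(F)+1)(\log N)\,\mathcal E^2.$$

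It remains to take $\eta<\epsilon/4$. ∎

**Example IV.3 (Harmonic frames).** Let $d$ and $N>d$ be even. Take the harmonic frame of [1, Example IV.2], in its natural order, with its canonical dual. Then $\sigma(F)\lesssim1$, $u_N=0$, and $\|w_n\|\lesssim N^{-2}$ for $n<N$. The first two coordinates show that

$$\|S_{n'}-S_n\|\ge\sqrt{2/d}\;\frac{\sin(\pi(n'-n)/N)}{\sin(\pi/N)}\ge\sqrt{2/d},\qquad0\le n<n'<N.$$

Insert (2) in $x-\widetilde x=\sum u_nw_n$, using Lemma II.1. By the large sieve inequality of Appendix I, the $k$th harmonic has norm $O(k^{-1}N^{-3/2})$ in $L^2(B(r))$. The harmonics with $k>N$ contribute $O(N^{-1/2})$ to the norm of each $u_n$, and hence $O(N^{-3/2})$ in total. Therefore

$$\mathrm{MSE}\lesssim N^{-3}\log^2N.$$

Thus, in even dimensions, these frames and their canonical duals attain the exponent $3$ of Theorem IV.2.

### C. Dilation by primes

For a general frame, the exponential sum in the last proof can have about $N^2$ frequencies, and the argument gives nothing beyond cell counting. We need another way to transfer information from the origin to the rest of the ball. The idea is that a jump of a sum of staircases at $t$ is repeated exactly at $pt$, for most primes $p$ of a suitable size.

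**Lemma IV.4.** *Let $1\le n\le\sqrt N$ and $0<\tau\le N^{-3/5}$. Let*

$$W(t)=\sum_{j=1}^n\alpha_j\lfloor\zeta_jt\rfloor,\qquad\alpha_j\in\mathbb R,\quad0\le\zeta_j\le2N.$$

*Let $P$ be smooth on $[0,1]$, with $|P^{(k)}|\lesssim_kN^{A+2+k(1+\eta)}$ for all $k\ge0$. Then*

$$\int_0^\tau|W|\lesssim\tau^2\,nN^{1+4\eta}\Big(\int_{1/16}^{1/4}|W-P|+N^{-20}\Big).$$

*Proof:* Put $\gamma=1/(nN^{1+3\eta})$, $J=[1/16,1/8]$, and

$$I_j(t)=(\zeta_jt,\,e^\gamma\zeta_jt],\qquad\Delta(t)=W(e^\gamma t)-W(t)=\sum_j\alpha_j\,\#(\mathbb Z\cap I_j(t)).$$

*Step 1: Reduction to increments.* Since $W$ vanishes just to the right of $0$, we have $W(t)=\sum_{i\ge1}\Delta(e^{-i\gamma}t)$. Therefore

$$\int_0^\tau|W|\le\int_0^\tau|\Delta(t)|\sum_{i\ge1,\ e^{i\gamma}\le\tau/t}e^{i\gamma}\,dt\lesssim\frac\tau\gamma\int_0^\tau|\Delta(t)|\frac{dt}t. \tag{12}$$

*Step 2: Moving the increments to $J$.* Let $0<t\le\tau$ with $\Delta(t)\ne0$. Then $t\ge1/(4N)$, so $X=1/(16t)$ lies in $[N^{3/5}/16,\,N]$.

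Call a prime $p\in[X,2X]$ *good for $t$* if every integer in $\bigcup_jI_j(pt)$ is divisible by $p$. For such a prime, multiplication by $p$ maps $\mathbb Z\cap I_j(t)$ onto $\mathbb Z\cap I_j(pt)$ for every $j$. Hence

$$\Delta(pt)=\Delta(t),\qquad pt\in J.$$

If $p$ is not good, then some $I_j(t)$ contains a reduced fraction with denominator $p$. Such fractions, for distinct primes in $[X,2X]$, are at least $1/(4X^2)$ apart. Each $I_j(t)$ has length $O(\gamma N/X)$. The number of primes which are not good is therefore

$$\lesssim n(1+\gamma NX)\le\sqrt N+N^{-3\eta}X=o(X/\log N).$$

By Chebyshev's estimate for primes in $[X,2X]$, there are $\gtrsim X/\log N$ good primes. It follows that

$$|\Delta(t)|\lesssim\tau\log N\sum_{p\text{ good for }t}|\Delta(pt)|.$$

We integrate against $dt/t$ and substitute $y=pt$ in each term. If $y\in J$ and $\Delta(y)\ne0$, then some $I_j(y)$ contains an integer $k$ with $1\le k\le N$. Any prime $p$ which is good for $y/p$ divides $k$ and exceeds $\sqrt N$. There is at most one such prime. Consequently

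$$\int_0^\tau|\Delta(t)|\frac{dt}t\lesssim\tau\log N\int_J|\Delta|. \tag{13}$$

*Step 3: Inserting the smooth function.* Let $\Pi(y)=P(e^\gamma y)-P(y)$. Divide $J$ into intervals $I$ with lengths between $N^{-1-2\eta}$ and $2N^{-1-2\eta}$. By Taylor's theorem, on each $I$ the function $\Pi$ is within $O(N^{-20})$ of a polynomial $\pi_I$, whose degree is bounded in terms of $A$ and $\eta$.

For each $j$, at most one integer belongs to $\bigcup_{y\in I}I_j(y)$. It belongs to $I_j(y)$ for a set of $y$ of measure at most $\gamma$. Thus $\Delta$ vanishes on $I$ outside a set of measure at most $n\gamma\le|I|/2$. The Remez inequality of Appendix I gives

$$\int_I|\pi_I|\lesssim\int_{I\cap\{\Delta=0\}}|\pi_I|\le\int_I|\Delta-\pi_I|.$$

Hence $\int_I|\Delta|\lesssim\int_I|\Delta-\pi_I|$. Summing over $I$, we find

$$\int_J|\Delta|\lesssim\int_J|\Delta-\Pi|+N^{-20}\lesssim\int_{1/16}^{1/4}|W-P|+N^{-20}. \tag{14}$$

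The lemma follows from (12), (13), and (14). ∎

### D. Arbitrary frames

We now divide frequency space into thin cones. Few cones can contain many of the $s_j$, and those are controlled by their total volume. Lemma IV.4 controls the others.

**Theorem IV.5.** *Let $d\ge2$, $K\ge1$, and $A,\epsilon>0$. For all sufficiently large $N$, every normalized frame for $\mathbb R^d$ of size $N$, in every order, and every decoder (1) with $\max\|f_n\|\le N^A$ satisfy, for the scheme (3),*

$$\mathrm{MSE}\ge N^{-7/2-\epsilon}.$$

*Proof:* *Step 1: Decomposition in frequency.* Let $\lambda_0$ be the power of $2$ in $[N^{2\eta},2N^{2\eta})$. With $\Psi_\lambda=\Phi_\lambda-\Phi_{\lambda/2}$, we have

$$\Phi_\Lambda=\Phi_{\lambda_0}+\sum_{\lambda_0<\lambda\le\Lambda}\Psi_\lambda,$$

where $\lambda$ runs through powers of $2$. Localization and Cauchy–Schwarz give

$$\Big|\int E\,\Phi_{\lambda_0}\Big|\lesssim\lambda_0^{1+d/2}\mathcal E\lesssim N^{(d+2)\eta}\mathcal E. \tag{15}$$

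The function $\widehat\Psi_\lambda$ is $O(\lambda)$ and is supported in $\lambda/4\le\|\xi\|\le\lambda$. Write $\Psi_1(x)=x_1\kappa(\|x\|)$. Lemma IV.1 and the identity $\int x_1\Psi_1=0$ imply

$$\int_0^\infty\kappa(t)t^d\,dt=\int_0^\infty\kappa(t)t^{d+1}\,dt=0. \tag{16}$$

Fix $\lambda$, and put $\theta=N^\eta/\lambda$. Choose a smooth partition of unity $\{\chi_\nu\}$ on the unit sphere with bounded overlap, in which each $\chi_\nu$ is nonnegative, even, and supported in two antipodal caps of radius $\theta$. Extend each $\chi_\nu$ homogeneously of degree zero. The usual construction gives

$$|\partial^\alpha\chi_\nu(\xi)|\lesssim_\alpha(\theta\|\xi\|)^{-|\alpha|}.$$

Define $\Psi_{\lambda,\nu}$ by $\widehat\Psi_{\lambda,\nu}=\chi_\nu\widehat\Psi_\lambda$. This multiplier satisfies (11). Set

$$n_\nu=\#\{j:\chi_\nu(s_j)\ne0\},\qquad E_\nu(x)=\sum_ja_j\chi_\nu(s_j)\,\beta(\langle x,s_j\rangle).$$

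By bounded overlap, $\sum n_\nu\lesssim N$.

The frequencies of $\beta(\langle x,s_j\rangle)$ are nonzero multiples of $s_j$, and at all of them $\chi_\nu$ takes the value $\chi_\nu(s_j)$. A multiplier vanishing near the origin annihilates linear functions. Therefore

$$\int E\,\Psi_{\lambda,\nu}=\int E_\nu\,\Psi_\lambda. \tag{17}$$

In particular, indices with $n_\nu=0$ contribute nothing. Among the remaining indices, call $\nu$ *light* if $\lambda>N^{2/3}$ and $n_\nu\le\sqrt N$. Call it *heavy* otherwise.

*Step 2: Heavy indices.* Let $H$ be the number of heavy indices. If $\lambda\le N^{2/3}$, then $H\lesssim N$. Otherwise $H\lesssim\sqrt N$. In both cases $H\lambda^3\lesssim N^{7/2+3\eta}$.

The Fourier transform of $\sum_{\rm heavy}\Psi_{\lambda,\nu}$ is $O(\lambda)$. Its support has measure $O(H\lambda^d\theta^{d-1})=O(H\lambda N^{(d-1)\eta})$. By localization, Cauchy–Schwarz, and Plancherel's theorem,

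$$\Big|\sum_{\rm heavy}\int E\,\Psi_{\lambda,\nu}\Big|\lesssim N^{7/4+(d+2)\eta/2}\,\mathcal E. \tag{18}$$

*Step 3: Orthogonality for the light indices.* Fix a smooth function $0\le\rho\le1$ which equals $1$ on $B(1)$ and vanishes outside $B(2)$. Put

$$\psi_\nu(\xi)=\chi_\nu(\xi)\big(1-\rho(\xi/\lambda)\big),\qquad G_\nu=\psi_\nu(D)E.$$

For $|\alpha|>d$ we have $\int|\partial^\alpha\psi_\nu|\lesssim_\alpha\lambda^dN^{-\eta|\alpha|}$, so (11) holds. Also $\sum\psi_\nu^2\le1$, and there are $O(N)$ light indices. Localization and Plancherel's theorem give

$$\sum_{\rm light}\big(\|G_\nu\|_{L^2(B(1/4))}+N^{-20}\big)^2\lesssim\mathcal E^2. \tag{19}$$

As in (17), $G_\nu=E_\nu-P_\nu$, where $P_\nu=\rho(D/\lambda)E_\nu$. By (2), $P_\nu$ is an exponential sum with frequencies in $B(2\lambda)$, and the moduli of its coefficients sum to $O(N^{A+2})$.

*Step 4: Estimation along rays.* Let $\nu$ be light. For almost every unit vector $\omega$ and almost every $t>0$,

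$$E_\nu(t\omega)=\ell_\omega(t)-W_\omega(t),$$

where $\ell_\omega$ is affine with coefficients $O(N^{A+2})$, and

$$W_\omega(t)=\sum_j a_j\chi_\nu(s_j)\operatorname{sgn}\langle\omega,s_j\rangle\,\big\lfloor|\langle\omega,s_j\rangle|\,t\big\rfloor.$$

This sum has at most $n_\nu$ nonzero terms. In polar coordinates, (16) removes $\ell_\omega$, and we obtain

$$\int E_\nu\Psi_\lambda=-\lambda^2\int_{\|\omega\|=1}\omega_1\int_0^\infty W_\omega(t)\,\kappa(\lambda t)(\lambda t)^d\,dt\,d\omega .$$

Put $\tau=N^\eta/\lambda$, so that $\tau\le N^{-3/5}$. The contribution of $t>\tau$ is negligible.

For $t\le\tau$, apply Lemma IV.4 with $P(t)=\ell_\omega(t)-P_\nu(t\omega)$. This function satisfies the required derivative bounds, and $|W_\omega(t)-P(t)|=|G_\nu(t\omega)|$. Integrating in $\omega$ and using $\lambda^2\tau^2=N^{2\eta}$, we get

$$\Big|\int E_\nu\Psi_\lambda\Big|\lesssim n_\nu N^{1+6\eta}\big(\|G_\nu\|_{L^2(B(1/4))}+N^{-20}\big).$$

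Moreover, $\sum_{\rm light}n_\nu^2\le\sqrt N\sum n_\nu\lesssim N^{3/2}$. By (17), (19), and Cauchy–Schwarz,

$$\sum_{\rm light}\Big|\int E\,\Psi_{\lambda,\nu}\Big|\lesssim N^{7/4+6\eta}\,\mathcal E. \tag{20}$$

*Step 5: Conclusion.* Sum (18) and (20) over the $O(\log N)$ values of $\lambda$, and add (15). Lemma IV.1 yields

$$\tfrac12\le\int E\,\Phi_\Lambda\lesssim N^{7/4+(d+7)\eta}\,\mathcal E.$$

The theorem follows on choosing $\eta$ with $2(d+7)\eta<\epsilon$. ∎

## V. Comparison with nonlinear reconstruction

To see that Theorem IV.5 reflects the decoder, we check that the quantized data can support a smaller error. The lower bound below is the cell counting argument of [11].

**Proposition V.1.** *Let $d\ge2$ and $K\ge1$. For the scheme (3), every normalized frame of size $N$ and every decoder have $\mathrm{MSE}\gtrsim N^{-4}$. For every large $N$, some normalized tight frame and some nonlinear decoder have $\mathrm{MSE}\lesssim N^{-4}\log^2N$.*

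*Proof:* By Lemma II.1, the output is constant on each cell of an arrangement of $O(N^2)$ hyperplanes in $B(r)$. Outside a null set, $\widetilde x$ therefore takes $O(N^{2d})$ values. For small $c$, the balls of radius $cN^{-2}$ about these values cover at most half of $B(r)$. This proves the lower bound.

For the upper bound, let $\mathcal V=\{b_1,\dots,b_d,\,b_1+\dots+b_d\}$. By Lemma II.3, with $n$ comparable to $N$, there is a normalized tight frame whose walk visits all the points $jv$, $n<j<3n$, $v\in\mathcal V$, at odd times.

For each $v$, the output then determines the interval between consecutive jumps of the function $g$ in (5) which contains $\langle x,v\rangle$. Let $\ell_v(x)$ be its length. On such an interval $I$ we have $\int_I|g|\ge|I|^2/4$. If $x$ is uniform on $[-K,K]^d$, it follows that $\mathbb E\,\ell_v\le4\|g\|_1$. The numbers $\langle x,v\rangle$ modulo $1$ are pairwise independent, and hence so are the $\ell_v$.

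Discard a longest interval. The remaining $d$ vectors of $\mathcal V$ form a basis. Define $\widetilde x$ by setting its inner products with them equal to the midpoints of their intervals. Then

$$\|x-\widetilde x\|^2\lesssim\sum_{v\ne v'}\ell_v(x)\ell_{v'}(x).$$

Since $B(r)\subset[-K,K]^d$, we obtain $\mathrm{MSE}\lesssim\|g\|_1^2\lesssim N^{-4}\log^2N$. ∎

**Example V.2 (The square matters).** For the frame just described, the linear rule $\widetilde x_k=\sum_jc_jQ(jx_k)$ has error $g(x_k)$ in the $k$th coordinate. By Lemma III.1, the mean of $\|x-\widetilde x\|$ is $O(N^{-2}\log N)$. Thus Theorem IV.5 does not say that a typical signal has error as large as $N^{-7/4}$. The MSE can be dominated by a small set of signals.

## VI. Conclusion

For first order ΣΔ quantization with a fixed midrise alphabet and zero initial state, in dimension $d\ge2$, we have the following bounds on the best attainable MSE. In the first two rows the reconstruction vectors are polynomially bounded.

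| Normalized frames | Decoder | Lower bound | Upper bound |
|---|---|---|---|
| bounded variation | linear | $N^{-3-\epsilon}$ | $N^{-3}\log^2N$ ($d,N$ even) |
| arbitrary | linear | $N^{-7/2-\epsilon}$ | $N^{-13/4}\log^{5/2}N$ |
| arbitrary | arbitrary | $N^{-4}$ | $N^{-4}\log^2N$ |

The best exponent in the second row therefore lies strictly between the white noise value $3$ and the cell counting value $4$. We have not determined it within $[13/4,7/2]$. We also do not know whether the canonical dual of a normalized tight frame can improve on $N^{-3}$ by a power of $N$, or whether the polynomial bound on the $f_n$ can be removed from Theorem IV.5.

## Appendix I: Three standard inequalities

*Nikolskii inequality* (compare [14]). If $h$ is an exponential sum with at most $M$ frequencies in $\mathbb R^d$, then

$$|h(0)|^2\lesssim M\int_{B(1/4)}|h|^2.$$

Indeed, let $\{h_i\}$ be an orthonormal basis, in $L^2(B(1/8))$, for the span of these exponentials. By averaging, some $y\in B(1/8)$ satisfies $\sum|h_i(y)|^2\le M/|B(1/8)|$. The function $h(\cdot-y)$ belongs to the same span. Expand it in the basis, evaluate at $y$, and apply Cauchy–Schwarz.

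*Large sieve inequality* (compare [13]). If the points $\xi_n\in\mathbb R^d$ are at mutual distance at least $c>0$, then

$$\int_{B(r)}\Big|\sum_na_ne^{2\pi i\langle x,\xi_n\rangle}\Big|^2dx\lesssim_c\sum_n|a_n|^2.$$

To see this, majorize $\mathbf 1_{B(r)}$ by a smooth compactly supported $\chi$, expand the square, and use $\sup_n\sum_{n'}|\widehat\chi(\xi_n-\xi_{n'})|\lesssim_c1$.

*Remez inequality* (see [15, Section 5.1]). If $p$ is a polynomial of degree at most $k$, and $Z$ is a measurable subset of an interval $I$ with $|Z|\ge|I|/2$, then

$$\int_I|p|\le C_k\int_Z|p|.$$

This follows from the supremum form of the inequality, applied to the subset of $Z$ on which $|p|$ is at most twice its mean over $Z$.
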